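\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\imj}{\mathrm{j}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tap}{\mathrm{t}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Worst-Case Speed Limits of Dual Subgradient\\ Controllers for Photovoltaic Inverters}
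\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far tuning can improve the worst-case speed of the dual subgradient controller of Dall'Anese, Dhople, and Giannakis, which steers photovoltaic (PV) inverters to the solution of a semidefinite relaxation of AC optimal power flow (OPF). If the inverter tracking error is at most proportional to the stepsize, a constant stepsize gives a root-mean-square setpoint error $O(T^{-1/4})$ over $T$ semidefinite solves. This order cannot be improved, even with two inverters. For every $T$, all update rates, and every stepsize rule that is prescribed or continuous in the past residuals, a matching lower bound holds on a 14-node radial feeder with loss minimization, $\pm5\%$ voltage limits, and an exact relaxation. With a designed convex cost and constraint, and a fixed way of breaking ties, two extensions are obtained: i) the bound holds for stepsizes chosen with full knowledge of the instance and, given $m+1$ inverters, for nonnegative combinations of the last $m$ solutions; and ii) on one fixed instance, every nonsummable stepsize sequence leaves a setpoint or output error of order at least $T^{-1/4}\log^{-2}T$ infinitely often.
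\end{abstract}

\begin{IEEEkeywords}
Distribution systems, photovoltaic inverter control, optimal power flow, subgradient methods, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Feedback controllers for photovoltaic (PV) inverters can pursue an optimal power flow (OPF) solution while it is being computed. In the scheme of Dall'Anese, Dhople, and Giannakis~\cite{DDG}, each inverter integrates a local power mismatch into a Lagrange multiplier, and the distribution system operator (DSO) answers the multipliers by solving a semidefinite program (SDP). Convergence is addressed in~\cite{DDG} through the $\epsilon$-subgradient theory of~\cite{Kiwiel}, without a rate. The designer may choose the stepsizes, restart them, and update the inverters many times per SDP. The question studied here is how much these choices can gain.

Later works changed the algorithm by regularization~\cite{Pursuit} or by augmented Lagrangians~\cite{ADMM}, and relaxed the time-scale separation between controller and plant~\cite{Bianchi,Yousefi}. They do not bound from below the error of the original scheme. In optimization, the subgradient method attains an objective error of order $T^{-1/2}$ after $T$ steps, and no first-order method does better when the dimension grows with $T$~\cite{NY,Drori,Zamani}. The lower bounds of~\cite{Blanchard} for algorithms with little memory also use a growing dimension. A feeder, however, has a fixed number of inverters, and in fixed dimension cutting-plane methods converge geometrically~\cite{NY}. Any obstruction must therefore come from the form of the update.

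Prior results in fixed dimension concern particular stepsize rules: geometric~\cite{Goffin}, constant~\cite{Beretta}, exact line search~\cite{Wolfe},~\cite[Ch.~VIII]{HUL}, or Armijo--Wolfe line search~\cite{Asl}. They leave room for other rules. Indeed, for smooth convex functions, occasional long steps improve the order of convergence of gradient descent~\cite{Silver}.

This paper rules out such an improvement for the controller of~\cite{DDG}. The starting point is a function of two variables with four linear pieces. Like the zigzag examples of~\cite{Wolfe,HUL}, it has a narrow valley with steeper outer walls. Here the outer walls are tilted backward, so that returning to the valley after a long step undoes the progress of that step. Consequently, no nonnegative stepsizes beat the order $T^{-1/2}$, provided that the gradient of a single piece is used at ties. To the author's knowledge, this is the first bound of that order in fixed dimension that covers all stepsize choices.

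Three lower bounds for the controller follow. \emph{i)} For prescribed stepsizes and for continuous residual feedback, the worst-case setpoint error has order at least $T^{-1/4}$ on a loss-minimization OPF with two inverters and an exact relaxation. The valley is formed by nearly parallel voltage constraints. \emph{ii)} With a designed cost, constraint, and tie-breaking rule, the same order holds for arbitrary nonnegative stepsizes. It survives a bounded latency or memory if enough inverters are present. \emph{iii)} In that designed setting, a single instance excludes every rate $O(T^{-a})$ with $a>1/4$, for all nonsummable stepsizes at once.

Section~\ref{sec:form} states the model, and Section~\ref{sec:limits} gives the bounds. Section~\ref{sec:feeder} describes the feeder, and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\section{Problem Formulation}
\label{sec:form}

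The setup of~\cite{DDG} is recalled first, followed by the two classes of instances used in this paper.\footnote{\emph{Notation.} $\|\cdot\|$ is the Euclidean norm, $(a)_+:=\max\{a,0\}$, and $\imj:=\sqrt{-1}$. Vectors in $\mathbb{R}^2$ are identified with complex numbers when convenient, with inner product $\langle a,b\rangle:=\Re\{\bar ab\}$. The convex conjugate and the subdifferential of $F$ are $F^*$ and $\partial F$. Dropping the inverter index stacks the vectors of all inverters.}

\subsection{General problem setup}

Inverter $i\in\{1,\dots,N_D\}$ has a setpoint $\bu_i=(P_i,Q_i)$, a measured output $\by_i$, and a constant local load $\bd_i$. The target is the solution of
\begin{align}
\mathrm{(P1)}\quad \min_{\bV\in\cV,\,\{\bu_i\in\cY_i\}}\ & H(\bV)+\sum_i G_i(\bu_i)\nonumber\\
\text{subject to }\ & \bh(\bV)-\bu+\bd=\mathbf 0. \label{eq:P1}
\end{align}
Here $\cV$ is a compact convex set of positive semidefinite matrices, $H$ is convex and finite on $\cV$, and $\bh$ is affine. The sets $\cY_i$ are compact and convex, and each $G_i$ is $\sigma$-strongly convex. The dual function is denoted by $q(\blambda)$.

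Fix sampling times $0=t_0<t_1<\cdots$ and an integer $M\ge1$, and let $c(k):=M\lfloor k/M\rfloor$. The controller of~\cite[Sec.~III-B]{DDG} is
\begin{subequations}
\label{eq:ctrl}
\begin{align}
\bV[t_{c(k)}]&\in\arg\min_{\bV\in\cV}H(\bV)+\blambda^\sfT[t_{c(k)}]\bh(\bV)\label{eq:dso}\\
\bu_i[t_k]&=\arg\min_{\bu_i\in\cY_i}G_i(\bu_i)-\blambda_i^\sfT[t_k]\bu_i\\
\be[t_k]&=\bh(\bV[t_{c(k)}])-\by[t_k]+\bd\\
\blambda[t_{k+1}]&=\blambda[t_k]+\alpha_{k+1}\be[t_k],\label{eq:dual}
\end{align}
\end{subequations}
with $\alpha_{k+1}\ge0$. The setpoint $\bu[t_{k+1}]$ is applied on $(t_k,t_{k+1}]$. The slots $k$ with $\lfloor k/M\rfloor=n$ form \emph{round} $n$, so each round uses one SDP solution.

\begin{assumption}
\label{ass:inv}
Each inverter either tracks its setpoint instantly, or obeys $\dot\bx_i=\mathbf f_i(\bx_i,\bd_i,\bu_i)$, $\by_i=\mathbf r_i(\bx_i,\bd_i)$, with $\mathbf f_i$ locally Lipschitz and $\mathbf r_i$ continuous. Its output stays in $\cY_i$, and it starts at an equilibrium with $\by_i(0)=\bu_i[0]$. \hfill$\Box$
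\end{assumption}

Two constants measure the size of an instance: a bound $R$ on $\|\blambda[0]-\blambda^\opt\|$, and a bound $\Gamma$ on $\|\bh(\bV)-\by+\bd\|$ over all $\bV\in\cV$ and $\by_i\in\cY_i$.

\subsection{OPF instances}
\label{sec:inst}

In the SDP relaxation of OPF~\cite{Lavaei}, $\bV$ replaces the outer product of the voltage vector with itself, and $\bh_i(\bV)$ is the net injection at the node of inverter $i$. The set $\cV$ imposes the substation voltage, the loads at nodes without inverters, and the limits $0.95^2\le V_{ll}\le1.05^2$. The relaxation is \emph{exact} if it has an optimal solution of rank one. All inverters below provide reactive compensation only:
\begin{equation}
\cY_i=\{1\}\times[-\bar Q_i,\bar Q_i],\qquad G_i=\tfrac12(1-P_i)^2+\tfrac12Q_i^2. \label{eq:inv}
\end{equation}
Thus $\sigma=1$. A \emph{standard instance} is one in which $\cV$ has no further constraints and $H$ is the total line loss.

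A \emph{designed instance} uses the generality of (P1). Let $F:\mathbb R^{2N_D}\to\mathbb R$ be convex, and suppose that it differs by a bounded amount from the support function of a compact convex set $\cZ$. Then $F^*$ has domain $\cZ$ and is bounded there. Join each inverter to a substation at $1$ pu by its own line. Make the lines short enough that every injection in $-\cZ$ has a power flow solution within the voltage limits. Add the constraint $-\bh(\bV)\in\cZ$ to $\cV$, and set $H(\bV)=F^*(-\bh(\bV))$, $\bar Q_i=1$, and $\bd_i=(1,0)$. Writing $\chi_i$ for the reactive-power multiplier of inverter $i$, one obtains
\begin{equation}
-q(\blambda)=F(\blambda)+\sum_i\max_{|Q|\le1}\big(\chi_iQ-\tfrac12Q^2\big). \label{eq:designed}
\end{equation}
A matrix in $\cV$ solves~\eqref{eq:dso} exactly when $-\bh(\bV)\in\partial F(\blambda)$, and every subgradient is produced by a rank-one matrix. If~\eqref{eq:designed} has a minimizer, its optimality condition provides such a matrix that also satisfies~\eqref{eq:P1}. The relaxation is then exact.

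\section{Limits of the Feedback Controller}
\label{sec:limits}

\subsection{Primer on the achievable rate}

The benchmark is a routine consequence of the usual subgradient analysis.

\begin{proposition}
\label{prop:upper}
Suppose that the Lagrangian of (P1) has a saddle point and that Assumption~\ref{ass:inv} holds. Let $\alpha_k\equiv\alpha=1/(M\sqrt T)$, and suppose that $\|\by[t_k]-\bu[t_k]\|\le K\alpha$ for all $k$. Then
\[
\Big(\frac1{MT}\sum_{k<MT}\|\bu[t_k]-\bu^\opt\|^2\Big)^{1/2}\le\frac{R+2\Gamma+2K}{\sqrt{2\sigma}\;T^{1/4}}.
\]
\emph{Proof.} See Appendix~\ref{app:upper}. \hfill$\Box$
\end{proposition}

Setpoints move by at most $\alpha\Gamma/\sigma$ per slot. Hence first-order inverters with time constant $\tau$, sampled at intervals of at least $\Delta$, satisfy the tracking condition with $K=\Gamma/(\sigma(e^{\Delta/\tau}-1))$.

\subsection{Lower bounds}

Let $\bp_0,\dots,\bp_m\in\mathbb R^m$ be unit vectors with $\bp_i^\sfT\bp_l=-1/m$ for $i\ne l$. They sum to zero, and $N(\bfeta):=\max_i\bp_i^\sfT\bfeta$ is positive for $\bfeta\neq\mathbf 0$. For $\bz=(\xi,\bfeta)\in\mathbb R^{1+m}$ and $\epsilon>0$, define
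\begin{equation}
f(\bz):=\max\{\epsilon\xi+N(\bfeta),\ -2m\epsilon\xi+2N(\bfeta)\}. \label{eq:trap}
\end{equation}
Its unique minimizer is $\mathbf 0$. Its linear pieces have the \emph{inner} gradients $(\epsilon,\bp_i)$ and the \emph{outer} gradients $(-2m\epsilon,2\bp_i)$. The next lemma concerns any method that stores at most $m$ of them.

\begin{lemma}
\label{lem:trap}
Let $0<\epsilon\le(12m^3T)^{-1/2}$, $\xi_0\ge1$, and $\cB_{-1}=\emptyset$. Suppose that each $\cB_n$ has at most $m$ elements, each of which belongs to $\cB_{n-1}$ or is the gradient of a piece active at $\bz_n$. Suppose also that $\bz_n-\bz_{n+1}$ is a nonnegative combination of elements of $\cB_n$. Then, for $0\le n\le T$,
\[
\xi_n+m\epsilon N(\bfeta_n)\ge\tfrac12\qquad\text{and}\qquad f(\bz_n)\ge\epsilon/2 .
\]
\emph{Proof.} See Appendix~\ref{app:trap}. \hfill$\Box$
\end{lemma}

For $m=1$, the function is
\begin{equation}
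f(\xi,\eta)=\max\{\epsilon\xi+|\eta|,\ -2\epsilon\xi+2|\eta|\}. \label{eq:plane}
\end{equation}
Take $\epsilon=(12T)^{-1/2}$ and start at $(1,0)$. The subgradient method, using gradients of active pieces, then has error at least $1/(7\sqrt T)$ for $T$ steps, whatever its nonnegative stepsizes.

The first theorem realizes~\eqref{eq:plane} through voltage limits. A \emph{residual rule} sets $\alpha_{k+1}$ to a nonnegative function of $\be[t_0],\dots,\be[t_k]$ that is continuous wherever these vectors are all nonzero. The function may depend on $k$, $M$, $T$, and the inverter. This includes every prescribed sequence, with any restarts or long steps, as well as normalized steps and steps scaled by accumulated residuals.

\begin{theorem}
\label{thm:feeder}
Fix $T,M\ge1$, the sampling times, a residual rule, and inverter models obeying Assumption~\ref{ass:inv}. There are a standard instance on a radial feeder with 14 nodes and two inverters, and an initial multiplier, such that:

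\noindent(i) (P1) has unique primal and dual solutions, $\bV^\opt$ has rank one, $R\le2$, and $\Gamma\le6$;

\noindent(ii) for every choice of minimizers in~\eqref{eq:dso}, all $k\le MT$, and all $t\le t_{MT}$,
\[
\min\{\|\bu[t_k]-\bu^\opt\|,\ \|\by(t)-\bu^\opt\|\}\ge\frac{T^{-1/4}}{2000}.
\]
\emph{Proof.} See Section~\ref{sec:feeder} and Appendix~\ref{app:feeder}. \hfill$\Box$
\end{theorem}

Since $R$, $\Gamma$, and $\sigma$ are absolute constants, Theorem~\ref{thm:feeder} matches Proposition~\ref{prop:upper}. Accuracy $\varepsilon$ costs on the order of $\varepsilon^{-4}$ SDP solutions in the worst case, and more local updates per SDP do not change this order.

Next, let the stepsizes be chosen with full knowledge of the instance. More generally, replace~\eqref{eq:dual} in round $n$ by
\begin{align}
\blambda[t_{k+1}]=\blambda[t_k]+\sum_{l}\alpha_{k+1,l}\big(&\bh(\bV[t_{(n-l)M}])\nonumber\\[-2mm]
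&-\by[t_k]+\bd\big), \label{eq:memory}
\end{align}
where $0\le l\le\min\{n,m-1\}$ and $\alpha_{k+1,l}\ge0$. The case $m=1$ is~\eqref{eq:dual}. The case $m=2$ includes a DSO whose answers arrive one round late.

\begin{theorem}
\label{thm:memory}
For all $m,T\ge1$, there are a designed instance with $m+1$ inverters, $R\le2$, and an exact relaxation, and a fixed selection of minimizers in~\eqref{eq:dso}, with the following property. Under Assumption~\ref{ass:inv}, every run of~\eqref{eq:memory} from $\blambda[0]=\mathbf 0$, with any nonnegative weights, any $M$, and any sampling times, satisfies
\[
\|\bu[t_k]-\bu^\opt\|=\|\by[t_k]-\bu^\opt\|=(300m^3T)^{-1/4}
\]
for all $k\le MT$.

\emph{Proof.} See Appendix~\ref{app:memory}. \hfill$\Box$
\end{theorem}

Both preceding instances depend on $T$. This leaves open a faster asymptotic rate on each fixed instance, with constants and stepsizes adapted to it. The last theorem excludes this possibility.

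\begin{theorem}
\label{thm:fixed}
There are one designed instance with two inverters, a unique optimal multiplier, and an exact relaxation, a fixed selection of minimizers in~\eqref{eq:dso}, and a constant $c_0>0$ with the following property. Under Assumption~\ref{ass:inv}, every run of~\eqref{eq:ctrl} from $\blambda[0]=\mathbf 0$, with any nonnegative stepsizes, any $M$, and any sampling times, satisfies:

\noindent(i) $q^\opt-q(\blambda[t_{nM}])\ge c_0\,n^{-1/2}\log^{-4}n$ for all $n\ge2$;

\noindent(ii) if $\sum_k\alpha_k=\infty$, then infinitely many rounds $n$ contain a slot $k$ with
\[
\|\bu[t_k]-\bu^\opt\|+\|\by[t_k]-\bu^\opt\|\ge c_0\,n^{-1/4}\log^{-2}n .
\]
\emph{Proof.} See Appendix~\ref{app:fixed}. \hfill$\Box$
\end{theorem}

\noindent\emph{Remark (ties).} The dual function is described as differentiable in~\cite{DDG}, but convexity of $H$ does not ensure this, and it fails in the designed instances. The selection of minimizers matters there. In~\eqref{eq:plane}, a rule that knows $f$ can land exactly on $\eta=0$. If it then receives the averaged subgradient $(\epsilon,0)$, one more step reaches the optimum. Theorem~\ref{thm:feeder} needs no condition on ties.

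\section{Construction of the Test Feeder}
\label{sec:feeder}

Given $T$, set
\[
\delta:=10^{-3}T^{-1/4},\qquad \epsilon:=600\delta^2,\qquad \omega:=e^{\imj\pi/4},
\]
and let $\rho>0$ be small. The substation, node $0$, has squared voltage $v_0=1.05^2-60\rho^2\epsilon$. There are no shunts. The feeder has three parts.

\noindent$\bullet$ \emph{Main line.} It visits nodes $0,\tap,1,2,3,4$ in this order. The total impedance from $0$ to node $i$ is $\rho^2\omega Z_i$, where $Z_\tap=600\delta$ and
\begin{equation}
(Z_1,Z_2,Z_3,Z_4)=(1,\ 2+2\imj\theta,\ 3-3\imj\theta,\ 15) \label{eq:Z}
\end{equation}
with $\theta=3\epsilon$.

\noindent$\bullet$ \emph{Lateral.} It visits $\tap,1',2',3',4'$. The total impedance from $\tap$ to $i'$ is $\rho\omega Z_i'$, where $Z_i'$ is given by~\eqref{eq:Z} with $\theta=1/20$.

\noindent$\bullet$ \emph{Spurs.} Each of the nodes $1,2,3,1'$ feeds one further node through an impedance $\omega/\rho$. That node has a load $\rho a\omega$. The four values of $a\in(0,0.095)$ are chosen so that $(0.95+a/0.95)^2$ equals, respectively,
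\begin{equation}
v_0-2\rho^2\epsilon,\quad v_0-16\rho^2\epsilon,\quad v_0-24\rho^2\epsilon,\quad v_0-\rho/25. \label{eq:floors}
\end{equation}

Every line has an impedance angle between $30^\circ$ and $60^\circ$. Inverter~1 is at node $4$ and runs at its rating, so $\bar Q_1=0$. Its load is $\bd_1=(1,0)$. Inverter~2 is at node $4'$, with $\bar Q_2=1$ and $\bd_2=(1,\delta)$. There are no other loads.

The spurs turn the lower voltage limit into the floors~\eqref{eq:floors}. Three of these, together with the upper limit at node $4$, confine the injection there to a thin trapezoid. Its vertices are the negative gradients of~\eqref{eq:plane}, rotated by $\omega$. While the multiplier of inverter~1 is far up the valley, the DSO keeps requesting voltage support from inverter~2, although the optimum does not need it.

\begin{lemma}
\label{lem:feeder}
Fix $T$ and let $\rho\to0$.

\noindent(i) For small $\rho$, the primal and dual solutions are unique, $\bV^\opt$ has rank one, and $\Gamma=6$ is a valid bound. Moreover, $\blambda^\opt\to\mathbf 0$ and $Q_2^\opt\to0$.

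\noindent(ii) Let $\xi+\epsilon|\eta|\ge\frac12$, $\eta\ne0$, and $|\eta|\ne3\epsilon\xi$. Suppose that $\blambda_1\to\omega(\xi+\imj\eta)$ and $\blambda_2\to\imj\delta$. Then any corresponding solutions of~\eqref{eq:dso} satisfy $\bh_1(\bV)\to-\omega\nabla f(\xi,\eta)$ and $\bh_2(\bV)\to0$, with $f$ as in~\eqref{eq:plane}.

\emph{Proof.} See Appendix~\ref{app:lemfeeder}. \hfill$\Box$
\end{lemma}

\section{Concluding Remarks and Future Work}
\label{sec:conc}

The worst-case setpoint error of the controller of~\cite{DDG} was shown to have order $T^{-1/4}$, already with two inverters, for prescribed stepsizes and residual rules. A cutting-plane method on the same four-dimensional dual needs only $O(\log(1/\varepsilon))$ SDP solutions~\cite{NY}, so the cost $\varepsilon^{-4}$ is due to the update itself.

These are worst-case statements. The test feeder has thin voltage margins and impedances of very different sizes, and the results do not predict slow convergence on typical networks. They also do not cover matrix-valued gains, momentum with unbounded memory, or a modified DSO subproblem. It remains open whether the bounds for a single fixed instance can be attained by a standard one.

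\appendix

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Let $D_k:=\|\blambda[t_k]-\blambda^\opt\|$ and $E_k:=\|\bu[t_k]-\bu^\opt\|$. Optimality in~\eqref{eq:dso} and strong convexity of $G_i$ give
\begin{align*}
(\blambda[t_{c(k)}]-\blambda^\opt)^\sfT(\bh(\bV[t_{c(k)}])-\bu^\opt+\bd)&\le0,\\
(\blambda[t_k]-\blambda^\opt)^\sfT(\bu[t_k]-\bu^\opt)&\ge\sigma E_k^2 .
\end{align*}
Since $\|\blambda[t_k]-\blambda[t_{c(k)}]\|\le(M-1)\alpha\Gamma$, expanding~\eqref{eq:dual} yields
\[
D_{k+1}^2\le D_k^2-2\alpha\sigma E_k^2+\alpha^2(2M\Gamma^2+2KD_k).
\]
Let $D:=\max_{k\le MT}D_k$. Summing and using $MT\alpha^2=1/M$ gives, for $k\le MT$,
\[
D_k^2+2\alpha\sigma\sum_{l<k}E_l^2\le R^2+2\Gamma^2+2KD .
\]
Hence $D\le R+2\Gamma+2K$, and the right side is at most $(R+2\Gamma+2K)^2$. The claim follows from $\alpha MT=\sqrt T$.

\subsection{Proof of Lemma~\ref{lem:trap}}
\label{app:trap}

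Define $\Phi_i(\bz):=\xi+m\epsilon\,\bp_i^\sfT\bfeta$. Subtracting the inner gradient $(\epsilon,\bp_l)$ with $l\ne i$ leaves $\Phi_i$ unchanged. Subtracting any outer gradient changes it by $2m\epsilon(1-\bp_i^\sfT\bp_l)\ge0$. Thus $\Phi_i$ cannot decrease in a step whose set $\cB_n$ omits $(\epsilon,\bp_i)$.

Follow one such index, starting with an $i$ for which $\bp_i^\sfT\bfeta_0\ge0$, so that $\Phi_i(\bz_0)\ge1$. When $(\epsilon,\bp_i)$ enters $\cB_n$, switch to an index $l$ whose inner gradient is absent. One exists because $|\cB_n|\le m$.

At a switch, inner piece $i$ is active at $\bz_n$. Therefore $\bp_i^\sfT\bfeta_n=N(\bfeta_n)\le(2m+1)\epsilon\xi_n$ and $\xi_n\le\Phi_i(\bz_n)$. Also $\bp_l^\sfT\bfeta_n\ge-mN(\bfeta_n)$, because the vectors sum to zero. Consequently,
\[
\Phi_i(\bz_n)-\Phi_l(\bz_n)\le m(m+1)(2m+1)\epsilon^2\xi_n\le\frac{\Phi_i(\bz_n)}{2T}.
\]
The first $T$ steps involve at most $T$ switches, so the value followed stays at least $(1-\frac1{2T})^T\ge\frac12$. This proves the first inequality. The second follows from $f\ge\epsilon\xi+N$ and $m\epsilon^2\le1$.

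\subsection{Proof of Lemma~\ref{lem:feeder}}
\label{app:lemfeeder}

Constants in $O(\cdot)$ may depend on $T$. The proof uses the branch flow variables of~\cite{Farivar}. For a line of impedance $Z$ from a parent $i$ to a child $l$, and any $\bV\succeq0$, put $v_l:=V_{ll}$ and
\[
S:=\frac{V_{ll}-V_{li}}{\bar Z},\qquad I:=\frac{V_{ii}+V_{ll}-2\Re V_{li}}{|Z|^2}\ge0 .
\]
The power $S$ leaves $l$, the power $S-ZI$ reaches $i$, and the loss is $I\,\Re Z$. Direct expansion gives
\begin{equation}
v_l-v_i=2\langle Z,S\rangle-|Z|^2I,\qquad v_lI\ge|S|^2. \label{eq:branch}
\end{equation}
The inequality is tight exactly when $V_{ii}V_{ll}=|V_{li}|^2$.

On a spur,~\eqref{eq:branch} gives $v_i\ge v_l+2a+a^2/v_l$, with equality in rank one. The right side increases in $v_l$ for $v_l>a$. Hence every $\bV\in\cV$ respects the floors~\eqref{eq:floors}. The power entering a spur is $O(\rho)$, since its impedance has magnitude $1/\rho$.

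\emph{Step 1: a limiting polytope.} Write $\bh_1=\omega s$ and $\bh_2=\omega s'$. Label each line by its child, and let $z_l$ and $z_l'$ be the increments of $Z_l$ and $Z_l'$ along the two lines. On the main line, set $\ell_l:=\rho^2I_l$ and $\nu_i:=(v_i-v_0)/(2\rho^2)$. On the lateral, set $\ell_l':=\rho I_{l'}$ and $\nu_i':=(v_{i'}-v_0)/(2\rho)$. Let $w:=s'-\sum_lz_l'\ell_l'$. Summing~\eqref{eq:branch} along each line yields
\begin{subequations}
\label{eq:nu}
\begin{align}
\nu_i&=\langle Z_i,s\rangle+Z_\tap\Re w-\textstyle\sum_lA_{il}\ell_l+O(\rho),\\
\nu_i'&=\langle Z_i',w\rangle+\textstyle\sum_{l\le i}B_{il}\ell_l'+\rho\nu_\tap+O(\rho).
\end{align}
\end{subequations}
The $O(\rho)$ terms come from the spurs and are uniform over $\cV$. Here $A_{il}=\langle Z_i,z_l\rangle$ if line $l$ lies beyond node $i$, and $A_{il}=\langle Z_l-z_l/2,z_l\rangle$ otherwise. Also, $B_{il}=\langle Z_i'-Z_l'+z_l'/2,z_l'\rangle$.

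The increments have pairwise positive inner products and $|z_l'|\ge1$. Thus $A_{il}>0$ and $B_{il}\ge|z_l'|/2$. Moreover,
\begin{equation}
\frac{A_{4l}}{15}\le\frac23\,\frac{A_{il}}{i},\qquad i=1,2,3. \label{eq:ratio}
\end{equation}
Indeed, if $l$ is not beyond $i$, then $A_{4l}=A_{il}$. Otherwise, $z_l$ is one of $1+2\imj\theta$, $1-5\imj\theta$, and $12+3\imj\theta$. In those cases $A_{il}/i\ge0.98\,\Re z_l$ and $A_{4l}\le9\,\Re z_l$.

Define $\nu,\nu'$ in the limit by deleting the terms with $\rho$ from~\eqref{eq:nu}. Let $\cP$ be the set of $(s,s',\ell,\ell')$ with $\ell,\ell'\ge0$ and
\begin{align}
&\nu_1\ge-\epsilon,\quad\nu_2\ge-8\epsilon,\quad\nu_3\ge-12\epsilon,\quad\nu_1'\ge-\tfrac1{50},\nonumber\\
&\nu_i\le30\epsilon\ \text{ and }\ \nu_i'\le0\ \text{ for all } i. \label{eq:poly}
\end{align}
Take $\ell=\ell'=0$. Then $(s,s')=(0,-\delta\omega)$ satisfies~\eqref{eq:poly} strictly; this point corresponds to $Q_2=0$. The four points with $s'=0$ and $s\in\{-\epsilon\pm\imj,\ 2\epsilon\pm2\imj\}$ also satisfy~\eqref{eq:poly}.

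To bound $\cP$, note that $\nu_4'\le0$ gives $W:=-\Re w\ge0$ and $\sum_l|z_l'|\ell_l'\le30W$. The inequalities $\nu_2',\nu_3'\le0$ give $|\Im w|\le20W$. Hence
\begin{equation}
|s'|\le51W. \label{eq:cone}
\end{equation}
Since $B_{41}=29/2$, one has $\ell_1'\le30W/29$. Then $\nu_1'=-W+\ell_1'/2\ge-1/50$ gives $W\le29/700$, so $|s'|\le2.2$. Next, $\nu_4/15-\nu_1\le3\epsilon$ and~\eqref{eq:ratio} imply
\[
\tfrac{14}{15}Z_\tap W+\tfrac1{30}\textstyle\sum_lA_{4l}\ell_l\le3\epsilon .
\]
Thus $\ell$ is bounded and $-\epsilon\le\Re s\le8\epsilon$. The floors on $\nu_2$ and $\nu_3$ then give $|\Im s|\le4$.

The points $(s,s',\ell,\ell')$ arising from $\cV$ satisfy linear inequalities whose coefficients converge to those of $\cP$. Their distance to $\cP$ tends to zero uniformly. To see this, note that an unbounded sequence would, after normalization, give a recession direction of $\cP$, while a bounded one has all its limit points in $\cP$. In particular, all line flows are uniformly bounded, and $\Gamma=6$ is valid for small $\rho$.

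\emph{Step 2: power flow solutions.} For given $(s,s')$, equate each voltage difference to the line impedance times the sum of the downstream currents. These equations extend smoothly to $\rho=0$. There, all main-line and lateral voltages equal $1.05$, and a spur voltage $U$ solves $U+0.095/\bar U=1.05$. The root $U=0.95$ is nondegenerate because $0.095\ne0.95^2$.

The implicit function theorem therefore gives a power flow solution for small $\rho$, smooth in $(s,s')$ on bounded sets. Its variables $\ell,\ell'$ and its loss are $O(\rho)$. If $(s,s',0,0)$ satisfies~\eqref{eq:poly} strictly, then~\eqref{eq:nu} and the spur identity show that its rank-one matrix $\bV^\circ$ lies in $\cV$ for small $\rho$. This holds locally uniformly in $(s,s')$.

\emph{Step 3: claim (i).} First, $\bV^\circ$ is the unique loss minimizer among matrices $\bV\in\cV$ with the same injections. For each line, let $L:=|Z|I$ and $\varphi:=|Z||S|^2/v_l$, so that $L\ge\varphi$ and $L^\circ=\varphi^\circ$. Let $D:=\sum|L-L^\circ|$, summed over all lines.

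By~\eqref{eq:branch} and power balance, flows differ by at most $D$, and squared voltages off the spurs differ by $O(\rho)D$. Hence $|\varphi-\varphi^\circ|=O(\rho)D$ off the spurs. On a spur, $\varphi=\rho a^2/v_l$ and $v_l=v_i-2a-L/\rho$, so
\[
|\varphi-\varphi^\circ|\le0.02\,|L-L^\circ|+O(\rho)D .
\]
For small $\rho$, it follows that $\sum(L^\circ-L)_+\le D/10$. The loss is a sum of the $L$'s with weights in $[\frac12,1]$. Therefore
\[
H(\bV)-H(\bV^\circ)\ge\tfrac9{20}D-\tfrac1{10}D .
\]
If $D=0$, the two matrices agree on the diagonal and on the lines. The $2\times2$ minors on the lines then vanish, so all Gram vectors of $\bV$ are parallel and $\bV=\bV^\circ$.

The minimum loss, as a function of the injections, is thus convex, nonnegative, smooth, and $O(\rho)$ on a fixed neighborhood of $(s,s')=(0,-\delta\omega)$. Comparison with $Q_2=0$ gives $(Q_2^\opt)^2=O(\rho)$. The optimal injections, which are unique by strong convexity, approach the center of that neighborhood. So $\bV^\opt$ is unique and has rank one. The optimal multiplier is the negative gradient of the minimum loss. It is unique, and it is $O(\rho)$ by convexity.

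\emph{Step 4: claim (ii).} Let $s^\star:=-\nabla f(\xi,\eta)$. On $\cP$, consider the limiting price term
\[
\Lambda:=\langle\xi+\imj\eta,\ s-s^\star\rangle+\langle\imj\delta,\ \omega s'\rangle .
\]
The point $(s^\star,0,0,0)$ is a limit of points with $\ell=\ell'=0$ that satisfy~\eqref{eq:poly} strictly. By Step~2 and $H\ge0$, every limit point of DSO solutions has $\Lambda\le0$. It remains to show that this forces $s=s^\star$ and $s'=0$.

Let $J=2$ if $\eta>0$, and $J=3$ otherwise. Set $\mu:=|\eta|/(3\epsilon)$, $\mu_1:=(\xi-\mu)_+$, and $\mu_4:=(\mu-\xi)_+$. Exactly one of $\mu_1,\mu_4$ is positive. Substitution of~\eqref{eq:nu} gives
\begin{align*}
\Lambda={}&\mu_1(\nu_1+\epsilon)+\mu\big(\tfrac{\nu_J}{J}+4\epsilon\big)+\mu_4\big(2\epsilon-\tfrac{\nu_4}{15}\big)\\
&+\textstyle\sum_lc_l\ell_l+\gamma Z_\tap W+\langle\imj\delta,\omega s'\rangle,
\end{align*}
where
\[
c_l=\mu_1A_{1l}+\frac{\mu A_{Jl}}{J}-\frac{\mu_4A_{4l}}{15},\qquad \gamma=\mu_1+\frac{\mu}{J}-\frac{\mu_4}{15}.
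\]
The three terms in the first line are nonnegative by~\eqref{eq:poly}.

The hypothesis reads $\xi+3\epsilon^2\mu\ge\frac12$, with $3\epsilon^2\le\frac16$. If $\xi>\mu$, then $\gamma\ge\xi/3\ge1/7$ and $c_l>0$. If $\xi<\mu$, then $\mu\ge3/7$ and $\mu_4<3\mu/2$. In that case $\gamma\ge7\mu/30\ge1/10$, and $c_l>0$ by~\eqref{eq:ratio}. In both cases,~\eqref{eq:cone} gives
\[
\gamma Z_\tap W+\langle\imj\delta,\omega s'\rangle\ge(60-51)\delta W .
\]
Thus $\Lambda\le0$ forces $W=0$, $s'=0$, and $\ell=0$. It also makes the two constraints with positive weights tight, and these determine $s=s^\star$.

\subsection{Proof of Theorem~\ref{thm:feeder}}
\label{app:feeder}

Use the feeder of Section~\ref{sec:feeder}. Set $\blambda_2[0]=\imj\delta$ and $\blambda_1[0]=\omega(\xi_0+\imj\eta_0)$, with $(\xi_0,\eta_0)\in[1,1.1]\times[0,0.1]$. Then $\bu[0]=\by(0)=\bd$.

Consider residual histories of length at most $MT$ whose entries have the form $(\omega s,0)$, with $s\in\{-\epsilon\pm\imj,\ 2\epsilon\pm2\imj\}$. There are finitely many. Each determines the stepsizes, and hence the displacement of $\blambda_1$, independently of $(\xi_0,\eta_0)$. Choose $(\xi_0,\eta_0)$ outside finitely many lines, so that neither it nor any displaced point has $\eta=0$ or $|\eta|=3\epsilon\xi$.

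Define a reference run by using the residual $(-\omega\nabla f(\xi_n,\eta_n),0)$ throughout round $n$, where $\omega(\xi_n+\imj\eta_n)$ is the value of $\blambda_1$ at the start of that round. In this run $\blambda_2$ is constant and $\bu=\bd$. Lemma~\ref{lem:trap} with $m=1$ shows that $(\xi_n,\eta_n)$ meets the hypotheses of Lemma~\ref{lem:feeder}(ii) for all $n\le T$.

As $\rho\to0$, the actual run converges to the reference run up to slot $MT$, whichever minimizers are chosen. This follows by induction. If the multipliers converge up to slot $k$, then the setpoints tend to $\bd$. By continuous dependence on inputs, $\by(t)\to\bd$ uniformly on $[0,t_k]$. By Lemma~\ref{lem:feeder}(ii), $\be[t_k]$ tends to its nonzero reference value. The stepsizes, and hence the next multipliers, converge as well.

Finally, Lemma~\ref{lem:feeder}(i) gives $\|\bd-\bu^\opt\|\to\delta$ and $\blambda^\opt\to\mathbf 0$. For small enough $\rho$, claim (i) holds and all the errors in (ii) are at least $\delta/2$.

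\subsection{Proof of Theorem~\ref{thm:memory}}
\label{app:memory}

Let $\epsilon:=(12m^3T)^{-1/2}$ and $\delta:=(\epsilon/5)^{1/2}=(300m^3T)^{-1/4}$. Write the $m+1$ real-power multipliers as $(\xi-1,\bfeta)$. With $f$ as in~\eqref{eq:trap}, use the designed instance with
\[
F(\blambda):=\max\{f(\xi,\bfeta),\ 2\delta|\chi_1-\delta|\}.
\]
The DSO selects the gradient of the first active affine piece in a fixed ordering.

The $\chi_1$ term of the sum in~\eqref{eq:designed} has slope $\delta<2\delta$ at $\chi_1=\delta$. Hence the unique dual optimum has $\chi_1=\delta$, $(\xi,\bfeta)=\mathbf 0$, and all other $\chi_i=0$. It follows that $R\le2$ and $\|\bu^\opt-\bd\|=\delta$.

Suppose that all $\chi_i$ have been zero up to the start of a round $n<T$, and that only pieces of $f$ have been selected. Then $\bu=\by=\bd$ so far, and $(\xi,\bfeta)$ has evolved as in Lemma~\ref{lem:trap}, with the last $m$ gradients stored. Therefore $f\ge\epsilon/2>2\delta^2$, and the DSO again selects a piece of $f$. The $\chi_i$ remain zero during the round. By induction, $\bu[t_k]=\by[t_k]=\bd$ for all $k\le MT$.

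\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

\emph{Step 1: the instance.} For $i\ge1$, let $\Delta_i:=1/(i(i+1))$ and $b_i:=2^{-i}\Delta_i$. Define
\[
\beta(r):=\sum_{i:\,2^{-i}<r}b_i,\qquad \Omega(r):=\frac14\int_0^r\beta(x)\,dx .
\]
The function $\Omega$ is convex and nondecreasing. Since $b_{i+1}\le b_i/2$, one has $\beta(r)\le b_i$ for $r\le2^{-i}$, and $\beta(r)\ge b_i$ for $r>2^{-i}$.

Let $\psi$ be the continuous convex function that vanishes on $(-\infty,0]$ and has slope $2^{-i/2}/8$ on $(\frac1{i+1},\frac1i)$. The slope for $i=1$ continues beyond $1$. Summing over the intervals gives
\begin{equation}
\tfrac18\,2^{-i/2}\Delta_i\le\psi(1/i)\le\tfrac12\,2^{-i/2}\Delta_i . \label{eq:psi}
\end{equation}
Let $\kappa(r):=\int_0^r\min\{x,\frac12\}\,dx$. Write the two real-power multipliers as $(\xi-1,\eta-1)$, and put $\chi:=\chi_1$ and $\Phi:=\xi+\Omega(|\eta|)$. Set
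\begin{align*}
F(\blambda):={}&|\eta|+\sum_{i\ge1}\Delta_i\big(|\eta|-2^{-i}\xi\big)_+\\
&+\kappa\big(\max\{\psi(\Phi)-\chi,\ 2|\chi|\}\big).
\end{align*}
This function is convex and Lipschitz. The functions $\Omega$, $\psi$, and $\kappa$ are affine for large arguments, so $F$ differs from a support function by a bounded amount. It therefore defines a designed instance. Expression~\eqref{eq:designed} is nonnegative, and it vanishes only at $\xi=\eta=\chi_1=\chi_2=0$. Thus $q^\opt=0$ and $\bu^\opt=\bd$.

For $\eta\ne0$, every subgradient $g$ of $F$ satisfies
\begin{equation}
1\le|g_\eta|\le3. \label{eq:geta}
\end{equation}
At $\eta=0$, let the DSO select a limit of subgradients taken as $\eta\downarrow0$. Then~\eqref{eq:geta} always holds.

Say that a point has \emph{level} $1$ if $\Phi\ge\frac12$, and level $i\ge2$ if $\frac1{i+1}\le\Phi<\frac1i$. At level $i$, the last term of $F$ contributes at most $b_i/4$ to $g_\xi$. For $i=1$, this follows from $\kappa'\le\frac12$ and $b_1=\frac14$. For $i\ge2$, the contribution is zero unless $\psi(\Phi)-\chi\ge2|\chi|$. In that case the argument of $\kappa$ is at most $2\psi(\Phi)$, and~\eqref{eq:psi} bounds the contribution by $b_i/8$. Consequently,
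\begin{equation}
g_\xi\le b_i/4-\beta(|\eta|)\quad\text{at level $i$, when }\xi\le1 . \label{eq:gxi}
\end{equation}

\emph{Step 2: one round.} The real-power outputs are constant by~\eqref{eq:inv}. A round whose stepsizes sum to $a$ therefore maps $(\xi,\eta)$ to $(\xi^+,\eta^+)=(\xi,\eta)-a(g_\xi,g_\eta)$. At level $i$, it will be shown that
\begin{equation}
\Phi^+\ge
\begin{cases}
\Phi-\min\{\frac34 4^{-i}\Delta_i,\ ab_i\}, & \xi\le1,\\
15/16, & \xi>1 .
\end{cases}
\label{eq:step}
\end{equation}

Let $\xi\le1$ and $r:=2^{-i}$. Convexity and~\eqref{eq:geta} give $\Omega(|\eta^+|)\ge\Omega(|\eta|)-\frac34a\beta(|\eta|)$. Combining this with~\eqref{eq:gxi} yields
\[
\Phi^+\ge\Phi+\tfrac a4\big(\beta(|\eta|)-b_i\big).
\]
So the decrease is at most $ab_i$, and there is none if $|\eta|>r$. If $|\eta|\le r$, then $\Omega(|\eta|)\le b_ir/4$ and $|\eta^+|\ge a-r$. The latter gives $\Omega(|\eta^+|)\ge b_i(a-2r)/4$. As $\xi^+\ge\xi-ab_i/4$, it follows that $\Phi^+\ge\Phi-\frac34b_ir$. This proves the first case.

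Now let $\xi>1$. If $|\eta|>\xi/2$, the first summand of the series in $F$ is active. Then $g_\xi\le\frac1{16}-\frac14<0$, and $\Phi^+\ge\xi$. Otherwise, $\xi^+\ge\xi-a/16$ and $\Omega(|\eta^+|)\ge(a-\xi/2-1/2)/16$. Their sum is at least $15/16$, which proves the second case.

\emph{Step 3: claim (i).} Let $\Phi_n$ be the value at the start of round $n$, so that $\Phi_0\ge1$. Note that $\frac344^{-i}\Delta_i\le\frac9{16}\Delta_{i+1}$. By~\eqref{eq:step}, a decrease of $\Phi$ never skips a level. Each entry into level $i\ge2$ from above lands at least $\frac7{16}\Delta_i$ above $\frac1{i+1}$. Falling below $\frac1{i+1}$ then takes more than $\frac7{12}4^i$ rounds. Hence
\begin{equation}
\Phi_n\ge\frac1{i+1}\qquad\text{whenever } i\ge2 \text{ and } n\le4^i/2 . \label{eq:slow}
\end{equation}
Taking the smallest such $i$ and using~\eqref{eq:psi} gives an absolute constant $c_1>0$ with
\[
\psi_n:=\min\{\psi(\Phi_n),\tfrac12\}\ge c_1n^{-1/4}\log^{-2}n,\qquad n\ge2 .
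\]
Since $\max\{\psi-\chi,2|\chi|\}\ge\frac23\psi$, the dual gap is at least $\kappa(\frac23\psi_n)=\frac29\psi_n^2$. This proves (i) for any $c_0\le\frac29c_1^2$.

\emph{Step 4: claim (ii).} Take also $c_0\le c_1/4$, and suppose that the inequality in (ii) fails in every slot of every sufficiently late round. In those rounds the setpoint of inverter~1 is unsaturated, so its reactive component equals $\chi$. Both $|\chi|$ and the magnitude of its reactive output are at most $\psi_n/4$. Moreover, $|\chi|=O(n^{-1/4})$.

Let $\chi^{(n)}$ be the value of $\chi$ at the start of such a round. The first argument of the maximum in $F$ is strictly larger there, so the DSO requests the reactive injection
\[
-g_\chi=\min\{\psi(\Phi_n)-\chi^{(n)},\tfrac12\}\ge\tfrac34\psi_n .
\]
If $a_n$ is the sum of the stepsizes in the round, then $\chi^{(n+1)}-\chi^{(n)}\ge a_n\psi_n/2$. Since $\chi^{(n)}\to0$, for all large $n_0$,
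\begin{equation}
\sum_{n\ge n_0}a_n\psi_n\le2|\chi^{(n_0)}|=O(n_0^{-1/4}). \label{eq:sum}
\end{equation}

At level $i\ge2$,~\eqref{eq:psi} gives $b_i\le12\psi_n$, so $\Phi_{n+1}\ge\Phi_n-12a_n\psi_n$ by~\eqref{eq:step}. From level $1$, the next value exceeds $1/3$. Therefore
\[
\inf_{n\ge n_0}\Phi_n\ge\min\{\Phi_{n_0},\tfrac13\}-O(n_0^{-1/4}).
\]
This is positive for large $n_0$, because~\eqref{eq:slow} bounds $\Phi_{n_0}$ below by a constant times $1/\log n_0$. Hence $\psi_n$ is bounded away from zero, and~\eqref{eq:sum} gives $\sum_na_n<\infty$. This contradicts $\sum_k\alpha_k=\infty$.

\end{document}
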